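# The Statistical Price of Size Generalization: An Exponential Separation between Sets and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees $n$ labeled objects of size $d$ and must compete with the best predictor on objects of a larger size $D$. Existing guarantees assume that the target transfers across sizes, either exactly or up to a Lipschitz error. We remove this assumption: small objects are random parts of large ones, and the target is arbitrary.

For exchangeable sets over a finite alphabet, we prove a sharp dimension-free law. An error $\varepsilon$ at size $d$ becomes $\varepsilon^{d/D+o(1)}$ at size $D$, and the minimax error is $n^{-d/(2D)+o(1)}$ when $\log d\ll\log n\ll d$. Thus a constant-factor increase in size has polynomial cost.

For graphs, no such law holds. In the two-community block model, $O(D^2)$ samples suffice for in-domain learning, but generalizing to graphs that are one percent larger takes $\exp(\widetilde\Theta(\sqrt d))$ samples. Polynomially many samples reach at most $\widetilde O(d^{2/3})$ additional nodes. The cause is the community-detection phase transition. All of these bounds hold for both classification and density estimation.

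## 1 Introduction

Models for sets and graphs are often trained on small objects and deployed on large ones. Tahmasebi and Weber (2026) asked what this costs statistically, and whether conditions that make in-domain learning efficient also make size generalization efficient.

They study these questions under an isometry that carries the size-$d$ target to the size-$D$ target. Under that assumption, the transferred error equals the error at the training size (their equation D.2). Their exponential separation therefore compares a rate at one fixed size with a rate that is uniform over training sizes. It leaves open the cost of the passage from $d$ to $D$ itself.

That passage is not free. A larger object carries more information, so its Bayes predictor is a different function, which must be inferred from objects that reveal less. This leads to our question.

> *If small objects are random parts of large ones, how many small training objects are needed to predict optimally on large ones?*

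The answers for sets and graphs differ exponentially.

**Table 1.** The price of size generalization, for a fixed alphabet. The last row assumes $d^{C}\le n\le e^{c\sqrt d}$.

| | Sets | Two-community graphs |
|---|---|---|
| Samples for in-domain learning at size $D$ | $\mathrm{poly}(D)$ | $O(D^2)$ |
| Error at size $2d$, given error $\varepsilon$ at size $d$ | $\varepsilon^{1/2+o(1)}$ | constant, even for $\varepsilon=e^{-c\sqrt d}$ |
| Samples to pass from $d$ to $1.01d$ | $\mathrm{poly}(d)$ | $\exp(\widetilde\Theta(\sqrt d))$ |
| Largest size reachable from $n$ samples | $\Theta(d\log n)$ | at most $d+O((d\log n)^{2/3})$ |

> *For sets, changing the size multiplies the scaling exponent by $d/D$. For graphs, an arbitrarily small relative change can turn polynomial sample complexity into exponential sample complexity.*

Our contributions are as follows.

- We determine the exact exponent of error transfer for sets, with constants independent of both sizes, and prove matching minimax bounds (Theorem 4.1).
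- We prove an exponential separation between in-domain learning and size generalization for graphs, with the same tasks and the same test size on both sides. For $2d\le D\le cd^2$, we determine the logarithm of the sample complexity up to a factor $\log^{3/2}d$ (Theorem 4.2).
- We show that smoothness does not remove the obstruction. Under polynomial source decay, halving the training size turns a power law into a logarithmic rate (Corollary 4.4).

## 2 Related Work

**Transferability and size generalization.** Ruiz et al. (2020), Levin et al. (2025), and Levin and Chandrasekaran (2026) bound the effect of size on functions that are continuous on a limit space. Yehudai et al. (2021) exhibit failures of graph networks when local structure changes with size. We place no continuity condition on the target, our benchmark is the Bayes predictor at size $D$, and our lower bounds apply to every learner.

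**Mixtures and extrapolation.** The closest results to our set theorem concern learning a mixing measure in Wasserstein distance (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). For two symbols, the last paper obtains the resolution $\max\{1/d,1/\sqrt{d\log n}\}$, which already points to the scales $d^2$ and $d\log n$. A logarithmic extrapolation range also occurs for unseen species (Orlitsky et al., 2016). Exponents like $d/D$ are classical for the backward heat equation, and related ones arise in population recovery (Polyanskiy et al., 2017). Our set theorem adds a sharp total-variation inequality on the whole simplex, uniform in both sizes. Moduli of continuity (Donoho and Liu, 1991) and moment matching (Wu and Yang, 2020) are standard tools.

**Community detection.** Mossel et al. (2015) showed that the parameters of a sparse two-community model can be estimated from one graph by counting cycles above the detection threshold, and cannot be estimated consistently below it. Banerjee (2018) treated denser graphs using signed cycles. We use those statistics, together with a second-moment calculation as in Perry et al. (2018). To our knowledge, the exponential cost of learning across this threshold from many graphs, and the nearly matching learner, are new.

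## 3 Problem Statement

**Sampling models.** A model assigns to each parameter $\theta\in\Theta$ and size $m$ a distribution $P_\theta^m$ on objects of size $m$.

- *Sets.* Here $\Theta$ is the simplex of distributions on $K\ge2$ symbols, and an object consists of $m$ independent draws from $\theta$.
- *Graphs.* Here $\Theta=[0,1/2]$. The nodes receive hidden independent fair signs $\sigma_i$. Given these, each pair is joined independently with probability $(1+\theta\sigma_i\sigma_j)/2$.

Encoding edges by $+1$ and non-edges by $-1$, we can write the graph as
$$A_{ij}=\sigma_i\sigma_j\xi_{ij},\tag{1}$$
where the $\xi_{ij}$ are independent signs of mean $\theta$, independent of $\sigma$.

In both models, a random size-$d$ part of a size-$D$ object has law $P_\theta^d$. Let $q_m$ be the dimension of the span of $\{P_\theta^m\}$. For sets, $q_m=\binom{m+K-1}{K-1}$. For graphs, $q_m\le m^2$, since $P_\theta^m$ is a polynomial in $\theta$ of degree at most $\binom m2$.

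**Tasks and risks.** A *task* is an arbitrary joint law of $\theta$ and a label $Y\in\{\pm1\}$. To generate a size-$m$ example, draw a fresh pair $(\theta,Y)$, draw $X\sim P_\theta^m$, and reveal $(X,Y)$. By de Finetti's theorem, the set model covers every infinite sequence over $K$ symbols that is exchangeable given its label.

The learner receives $n$ independent examples of size $d$. In *classification*, its loss is the excess error probability over the Bayes classifier at size $D$. In *density estimation*, there are no labels, and its loss is the total variation distance to the law of a size-$D$ object.

Let $\mathfrak R_n(d,D)$ be the minimax expected loss, and let $n^\star(d,D)$ be the least $n$ with $\mathfrak R_n(d,D)\le1/10$. Every statement about these quantities holds for both problems. In-domain learning is the case $d=D$.

**The transfer modulus.** For a signed measure $\nu$ on $\Theta$, write $\nu P^m=\int P_\theta^m\,d\nu(\theta)$, and let $\|\cdot\|$ denote total absolute mass. Define
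$$\Omega(\varepsilon)=\sup\bigl\{\|\nu P^D\|:\ \|\nu\|\le1,\ \|\nu P^d\|\le\varepsilon\bigr\}.$$
Two tasks at total variation distance $\varepsilon$ at size $d$ are at distance at most $2\Omega(\varepsilon)$ at size $D$ (Lemma A.1). Isometric transfer would correspond to $\Omega(\varepsilon)=\varepsilon$.

Throughout, $c$ and $C$ denote small and large positive constants. They are absolute unless stated otherwise.

## 4 Main Results

### 4.1 A dimension-free scaling law for sets

**Theorem 4.1 (Sets).** *For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$, such that the following hold for all $K\ge2$ and $D\ge d\ge C$.*

*(i) For $e^{-cd}\le\varepsilon\le1$,*
$$c\,\varepsilon^{(1+\gamma)d/D}\le\Omega(\varepsilon)\le C^K\varepsilon^{(1-\gamma)d/D}.$$

*(ii) For $1\le n\le e^{cd}$,*
$$c\,(nd)^{-(1+\gamma)d/(2D)}\le\mathfrak R_n(d,D)\le C^K(q_d/n)^{(1-\gamma)d/(2D)}.$$

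*(iii) If $d\ge CK$, then*
$$\begin{aligned}
n^\star(d,D)&\le q_d\,e^{CKD/d}&&\text{for }D\le cd^2/K,\\
n^\star(d,D)&\ge e^{cKD/d}&&\text{for }D\ge Cd,\\
n^\star(d,D)&=\infty&&\text{for }D\ge Cd^2/K.
\end{aligned}$$

For fixed $K$ and $D/d$, part (ii) gives $\mathfrak R_n=n^{-d/(2D)+o(1)}$ when $\log d\ll\log n\ll d$. Part (i) applies to any class of tasks and any learner that outputs a task. If its total variation error at the training size is $n^{-\alpha}\ge e^{-cd}$, then its error at size $D$ is $O(n^{-(1-\gamma)\alpha d/D})$.

### 4.2 An exponential separation for graphs

Put
$$\Phi=\frac{(D-d)^{3/2}}{\sqrt{dD}},\qquad \Psi=\frac D{\sqrt d}+\frac{D^2}{d^2}.$$

**Theorem 4.2 (Graphs).** *Let $D\ge d\ge C$.*

*(i) In-domain learning is efficient: $n^\star(D,D)\le CD^2$.*

*(ii) If $\Phi\ge C\log D$, then $\Omega(e^{-c\Phi})\ge9/10$ and $n^\star(d,D)\ge e^{c\Phi}$.*

*(iii) For $2d\le D\le cd^2$,*
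$$c\,\Psi\le\log n^\star(d,D)\le C\,\Psi\log^{3/2}d.$$
*The upper bound also holds for $d\le D\le2d$. For $D\ge Cd^2$, we have $n^\star(d,D)=\infty$.*

Hence $\log n^\star=\widetilde\Theta(\sqrt d)$ for every fixed ratio $D/d>1$. The lower bounds pass to every graphon class containing this one-parameter family. Parts (i) and (ii) also hold at every edge density between $1/d$ and $1/2$, so they cover sparse graphs (Remark C.3).

**Corollary 4.3 (Reach of $n$ samples).** *For sets with $d\ge CK$ and $n\ge q_d^2$, the largest $D$ with $n^\star(d,D)\le n$ is of order $(d/K)\min\{\log n,d\}$. For graphs with $C\le d\le n\le e^{c\sqrt d}$, it is at most $d+C(d\log n)^{2/3}$.*

### 4.3 Polynomial and exponential source decay

Take $D=2d$ in the graph model. Let $x$ have the arcsine law on $[-1,1]$, and set
$$\theta=\frac{\lambda_0+\lambda_1x}{\sqrt d},\qquad\lambda_0=\frac{1+2^{-1/2}}2,\quad\lambda_1=\frac{1-2^{-1/2}}5.$$
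Let $\mathbb E[Y\mid\theta]=f(x)$. Assume that, for each $k\ge1$, the squared $L^2$ distance from $f$ to the polynomials of degree at most $k$ is at most $B(k)$. Let $\mathfrak S_n(m)$ be the minimax excess squared risk at size $D$ when training at size $m$.

**Corollary 4.4 (Source decay).** *Fix $n\ge2$, and let $d$ be sufficiently large. If $B(k)=k^{-\tau}$, then*
$$\mathfrak S_n(D)\lesssim n^{-\tau/(\tau+1)},\qquad\mathfrak S_n(d)\asymp(\log n)^{-\tau}.$$
*If $B(k)=e^{-ak}$, then $n^{-C}\lesssim\mathfrak S_n(d)\lesssim n^{-c}$. The constants depend only on $\tau$ or $a$.*

This is the dichotomy described by Tahmasebi and Weber, now produced entirely by the change of size.

### 4.4 Why graphs differ from sets

A set of size $m$ locates its parameter to accuracy about $m^{-1/2}$. Doubling the size improves this by a constant factor.

A graph of size $m$ reveals its communities only when $\theta>m^{-1/2}$. Parameters between $D^{-1/2}$ and $d^{-1/2}$ are therefore hidden during training and visible at test time. One test graph distinguishes about $\Phi$ values in this window. In contrast, the mean of every bounded statistic of a training graph is analytic across the window, and lies within $e^{-c\Phi}$ of a polynomial of degree less than the number of those values. Labels that alternate along the values are then easy to read at size $D$ and almost invisible at size $d$.

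### 4.5 Discussion

The graph lower bound needs only two candidate tasks, and both can be disclosed to the learner. Each has Bayes error at most $5\%$ at size $D$. It follows that no choice of architecture or optimizer avoids the bound.

The results have limits. The set theorem concerns finite alphabets. The graph upper bound concerns the symmetric two-community model at density $1/2$, and general block models may be harder. We do not prove that the reach $(d\log n)^{2/3}$ is attained. Our learners are not claimed to be computationally efficient.

## 5 Conclusion

Once transfer is derived from the sampling model, its statistical price can be computed. Sets over a fixed alphabet obey a dimension-free law with exponent $d/D$. Graphs can cross a phase transition as they grow, and learning across it is exponentially more expensive than learning at either size.

## A From the Transfer Modulus to Minimax Risk

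For a function $g$ on size-$m$ objects, write $P^mg(\theta)=\mathbb E_\theta g(X)$. Then
$$\|\nu P^m\|=\sup_{|g|\le1}\int P^mg\,d\nu.$$

**Lemma A.1.**

*(a) If two tasks give example laws at total variation distance $\varepsilon$ at size $d$, their distance at size $D$ is at most $2\Omega(\varepsilon)$.*

*(b) $\mathfrak R_n(d,D)\le C\,\Omega(\sqrt{q_d/n})$.*

*(c) If $\|\nu\|=1$ and $\nu(\Theta)=0$, then $\mathfrak R_n(d,D)\ge\frac12\|\nu P^D\|(1-n\|\nu P^d\|)$.*

*Proof.* (a) For each label, apply the definition of $\Omega$ to half the difference of the two tasks restricted to that label. Sum over the two labels.

(b) The size-$d$ example laws lie in a linear space of dimension at most $2q_d$. The sets on which one such law exceeds another therefore have VC dimension at most $2q_d$. When these sets have VC dimension $v$, the minimum-distance estimator returns a member of the class with expected total variation error $O(\sqrt{v/n})$ (Devroye and Lugosi, 2001).

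Scaling $\nu$ shows that $\Omega(t\varepsilon)\le\max\{1,t\}\,\Omega(\varepsilon)$. By (a), the estimated task thus has expected error $O(\Omega(\sqrt{q_d/n}))$ at size $D$. Its Bayes classifier has excess risk at most twice that error. The argument without labels is the same.

(c) For classification, draw $\theta\sim|\nu|$, and let $Y$ be either the sign of $\nu$ at $\theta$ or its negative. For density estimation, draw $\theta$ from either $2\nu_+$ or $2\nu_-$. In both cases, the two training laws are at total variation distance $\|\nu P^d\|$, and the two losses of any output sum to at least $\|\nu P^D\|$. The two $n$-sample laws can be coupled to agree with probability at least $1-n\|\nu P^d\|$. ∎

**Lemma A.2 (Moment matching).** *Suppose that a decoder identifies each of $M$ parameters from one size-$D$ object with error probability at most $1/20$. Suppose that the polynomials of degree at most $k$ on $\Theta$ have dimension less than $M$, and approximate every $P^dg$ with $|g|\le1$ within $\varepsilon$ on those parameters. Then $\Omega(\varepsilon)\ge9/10$ and $n^\star(d,D)\ge1/(2\varepsilon)$.*

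*Proof.* By linear algebra, some $\nu$ of norm one on the $M$ parameters annihilates these polynomials. Hence $\nu(\Theta)=0$ and $\|\nu P^d\|\le\varepsilon$. Testing against the sign of $\nu$ at the decoded parameter gives $\|\nu P^D\|\ge9/10$. Apply Lemma A.1(c). ∎

## B Proof of Theorem 4.1

The proof rests on two inequalities with the same exponent. Sampling $m$ elements damps degree $k$ by $e^{-k^2/(2m)}$, and undoing this costs about $e^{k^2/(2m)}$.

### B.1 Approximation and unbiased estimation

We use the following classical bound (Achieser, 1956). Let a $2\pi$-periodic function be real on $\mathbb R$, and analytic and bounded by $H$ on $|\operatorname{Im}t|<y$. Then it is uniformly within $(8/\pi)He^{-ky}$ of a trigonometric polynomial of degree at most $k$.

**Lemma B.1.** *Let $|g|\le1$ on sets of size $m$, and let $k,l\ge1$. There is a polynomial $p$ of degree at most $k+2l$ with*
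$$\|P^mg-p\|_\infty\le6(1+k/l)^{K/2}e^{-k^2/(2m)}.$$

*Proof.* Lift $P^mg$ to the unit sphere of $\mathbb R^K$ through $\theta_a=v_a^2$. This gives
$$F(v)=\sum_xg(x)\prod_{i=1}^mv_{x_i}^2.$$
Let $\mathcal P_j$ be the space of forms of degree $2j$ on the sphere. Its dimension is $N_j=\binom{2j+K-1}{K-1}$. Its reproducing kernel for the uniform probability measure has the form $Z_j(u\cdot v)$, with $Z_j(1)=\|Z_j\|_2^2=N_j$.

Consider the de la Vallée Poussin type kernel $V=Z_{k+l}Z_l/N_l$. It reproduces $\mathcal P_k$, because multiplication by $Z_l(u\cdot{})$ maps $\mathcal P_k$ into $\mathcal P_{k+l}$. By Cauchy–Schwarz,
$$\|V\|_1\le\sqrt{N_{k+l}/N_l}\le(1+k/l)^{K/2}.$$
The function $u\mapsto\int V(u\cdot v)F(v)\,dv$ lies in $\mathcal P_{k+2l}$ and is even in each coordinate. It is therefore a polynomial $p$ in $\theta$ of degree at most $k+2l$.

Fix $u$. Let $G(t)$ be the average of $F(u\cos\frac t2+w\sin\frac t2)$ over unit vectors $w\perp u$. This function is even and $2\pi$-periodic. Since $|F(v)|\le(\sum_a|v_a|^2)^m$ for complex $v$,
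$$|G(t)|\le\cosh(\operatorname{Im}t)^m\le e^{m(\operatorname{Im}t)^2/2}.$$
Taking $y=k/m$ gives a cosine polynomial $T$ of degree at most $k$ with $\|G-T\|_\infty\le3e^{-k^2/(2m)}$.

As $\cos t=2(u\cdot v)^2-1$, the polynomial $T$ defines an element of $\mathcal P_k$, and $V$ reproduces its value at $u$. Integrating $V(u\cdot v)$ against $F$ is the same as integrating it against $G$. The error at $u$ is therefore at most $(1+\|V\|_1)\|G-T\|_\infty$. ∎

**Lemma B.2.** *Let $J\ge4$ and $1\le k\le m/J$. If $p$ has degree at most $k$, the unique symmetric function $h$ with $P^mh=p$ satisfies*
$$\|h\|_\infty\le(CJ)^{K/2}\exp\Bigl((1+5/J)\frac{k^2}{2m}\Bigr)\|p\|_\infty.$$

*Proof.* Normalize $\|p\|_\infty=1$. We first recall the extremal bound for the simplex (Baran, 1992):
$$|p(z)|\le e^{ky}\quad\text{if }z\in\mathbb C^K,\ \sum_az_a=1,\ \sum_a|z_a|=\cosh y,\ y\ge0.\tag{2}$$
Indeed, a coordinatewise square root of $z$ equals $u\cos\frac{iy}2+w\sin\frac{iy}2$ for real orthonormal vectors $u,w$. Along the circle $u\cos\frac t2+w\sin\frac t2$, the lift of $p$ is a trigonometric polynomial of degree at most $k$, bounded by one. Its value at $t=iy$ is at most $e^{ky}$ in modulus.

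Regard $h$ as a function of the vector of counts. For $S=\sum_az_a\ne0$, homogenization gives
$$\sum_sh(s)\binom msz^s=S^mp(z/S).$$
Fix counts $s$, put $\theta=s/m$, and let $\pi_j$ be the multinomial mass function for $j$ draws from $\theta$. Set $z_a=\theta_ae^{i\phi_a}$, and extract a Fourier coefficient in $\phi$. With $b=\lfloor m/J\rfloor$ and $m'=m-2b$, equation (2) with $\cosh y=1/|S|$ gives
$$|h(s)|\,\pi_m(s)\le\mathbb E_\phi|S|^{2b}\cdot\sup_{y\ge0}\frac{e^{ky}}{\cosh(y)^{m'}}.$$

The supremum equals $e^{m'I(k/m')}$, where
$$I(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}\le\frac{x^2}2+\frac{x^4}5.$$
Since $m'\ge(1-2/J)m$ and $k/m'\le2/J$, the exponent is at most $(1+5/J)k^2/(2m)$.

By Parseval, $\mathbb E_\phi|S|^{2b}\le\max\pi_b$. A multinomial vector is a vector of independent Poisson variables conditioned on its sum. The largest atom of $\mathrm{Poisson}(x)$ has order $(1+x)^{-1/2}$, and is attained at $x$ when $x$ is an integer. Hence
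$$\frac{\max\pi_b}{\pi_m(s)}\le C^K\prod_a\Bigl(\frac{1+m\theta_a}{1+b\theta_a}\Bigr)^{1/2}\le(C'J)^{K/2}.\qquad∎$$

### B.2 The transfer exponent

Let $L=\log(1/\varepsilon)\le cd$, and fix a large integer $J=J(\gamma)$.

**Upper bound in (i).** Let $l\ge0$ be the largest integer with
$$(1+5/J)(J+2)^2l^2\le2dL.$$
For small $c$, we have $(J+2)l\le d/J$. We claim that
$$\Omega(\varepsilon)\le C_J^K\,e^{-(J-1)^2l^2/(2D)}.\tag{3}$$
This is trivial if $l=0$. Otherwise, fix $|g|\le1$ at size $D$ and a measure $\nu$ admissible for $\Omega(\varepsilon)$. For $1\le j\le J$, let $p_j$ approximate $P^Dg$ as in Lemma B.1 with $k=jl$. Put $p_0=0$.

The difference $p_j-p_{j-1}$ has degree at most $(j+2)l$ and norm at most $C_J^Ke^{-(j-1)^2l^2/(2D)}$. Lemma B.2 at size $d$ gives
$$\Bigl|\int(p_j-p_{j-1})\,d\nu\Bigr|\le C_J^K\,\varepsilon\exp\Bigl(\frac{(1+5/J)(j+2)^2l^2}{2d}-\frac{(j-1)^2l^2}{2D}\Bigr).$$
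The exponent increases with $j$, because $d\le D$. By the choice of $l$, each term is bounded as in (3). So is $\|P^Dg-p_J\|_\infty$. Summing proves (3).

For large $J$, we have $(J-1)^2l^2/(2D)\ge(1-\gamma)Ld/D-C_J$, which gives the upper bound.

**Lower bound in (i).** Work on an edge of the simplex, identified with $[-1,1]$. Let $l\ge1$ be least with $6(1+J)e^{-J^2l^2/(2d)}\le\varepsilon$, and put $k=(J+2)l+1$.

Let $\nu$ give mass $(-1)^i/k$ to $\cos(i\pi/k)$ for $0\le i\le k$, with the two endpoint masses halved. This measure has norm one and annihilates all degrees below $k$. It integrates the Chebyshev polynomial $T_k$ to one.

Lemma B.1 gives $\|\nu P^d\|\le\varepsilon$. For small $c$ and large $d$, we have $k\le D/J$. Applying Lemma B.2 to $T_k$ at size $D$ gives
$$\|\nu P^D\|\ge c_J\,e^{-(1+5/J)k^2/(2D)}\ge c_J'\,\varepsilon^{(1+\gamma)d/D}.$$

### B.3 Minimax rates

**Part (ii).** The upper bound follows from (i) and Lemma A.1(b). It is trivial if $q_d>n$.

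For the lower bound, use the preceding $\nu$ with $\varepsilon=1/(6\sqrt{nd})$. Mix each task of Lemma A.1(c) equally with the task in which $\theta$ is uniform on the edge and $Y$ is an independent fair sign. Under that task, the symbol count is uniform on $\{0,\dots,d\}$.

Every value of the sufficient statistic, the count together with the label, now has probability at least $1/(4(d+1))$. The two training laws thus have $\chi^2$-divergence at most $4(d+1)\varepsilon^2\le2/(9n)$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/3$. Mixing only halves the separation at size $D$, so $\mathfrak R_n\ge\|\nu P^D\|/6$.

**Part (iii).** For the upper bound, use (i) with $\gamma=1/2$ and $\varepsilon=e^{-CKD/d}$, followed by Lemma A.1(b).

For the lower bounds, put $s=K-1$. Choose a maximal subset of the simplex whose Euclidean distances all exceed $10/\sqrt D$. The simplex has volume at least $s^{-s}$, and the unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$. The subset therefore has size
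$$M\ge\bigl(\sqrt{D/s}\,/42\bigr)^s.$$
The empirical distribution of $D$ draws has mean squared error at most $1/D$. Nearest-point decoding thus fails with probability at most $1/25$.

Let $l=\lfloor\sqrt{sD}/700\rfloor$. Then $3l\ge s$, since $D\ge CK$. The polynomials of degree at most $3l$ have dimension
$$\binom{3l+s}s\le(6el/s)^s<M.$$
By Lemma B.1, they approximate every $P^dg$ with $|g|\le1$ within $6\cdot2^{K/2}e^{-l^2/(2d)}$. This is at most $\frac12e^{-cKD/d}$ when $D\ge Cd$. If $D\ge Cd^2/K$, then $3l\ge d$ and the approximation is exact. Lemma A.2 completes the proof. ∎

## C Proof of Theorem 4.2

Part (i) follows from Lemma A.1(b), since $\Omega(\varepsilon)\le\varepsilon$ when $d=D$.

### C.1 The two sides of the threshold

**Lemma C.1.** *If $|g|\le1$ and $z\in\mathbb C$ satisfies $d|z|^2<1$, then $|P^dg(z)|\le(1-d|z|^2)^{-1/4}$.*

*Proof.* Relative to the uniform law on graphs, $P_z^d$ has density $\mathbb E_\sigma\prod_{i<j}(1+z\sigma_i\sigma_jA_{ij})$. Let $\tau_i$ be independent fair signs and let $Z$ be standard Gaussian. The squared $L^2$ norm of the density is
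$$\mathbb E_\tau\prod_{i<j}(1+|z|^2\tau_i\tau_j)\le\mathbb E_\tau e^{|z|^2(\sum_i\tau_i)^2/2}=\mathbb E\cosh(|z|Z)^d\le(1-d|z|^2)^{-1/2}.$$
Apply Cauchy–Schwarz. ∎

For a graph on $m$ nodes, let $S_\ell$ be the average of $\prod_{e\in\Gamma}A_e$ over all $\ell$-cycles $\Gamma$ of the complete graph. The hidden signs in (1) cancel, so $\mathbb E_\theta S_\ell=\theta^\ell$.

**Lemma C.2.** *Let $3\le\ell<m$, and suppose $y=1/(\theta^2(m-\ell))<1$. Then*
$$\frac{\mathbb E_\theta S_\ell^2}{\theta^{2\ell}}\le\exp\Bigl(\frac{2\ell^2}{m-\ell}\cdot\frac y{1-y}\Bigr)+2\ell y^\ell.$$

*Proof.* Fix a cycle $\Gamma$, and let $\Gamma'$ be a uniformly random cycle. Viewing cycles as edge sets, the left side equals
$$\mathbb E\,\theta^{-2|\Gamma\cap\Gamma'|}\le\sum_{F\subseteq\Gamma}\theta^{-2|F|}\,\mathbb P(F\subseteq\Gamma').$$
A proper subset $F$ is a union of $r$ vertex-disjoint paths, covering $|F|+r$ vertices. Each path has at most $2\ell$ placements in a cycle. Thus
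$$\mathbb P(F\subseteq\Gamma')\le(2\ell)^r(m-\ell)^{-|F|-r}.$$

Give a path with $j$ edges the weight $2\ell y^j/(m-\ell)$. The term for $F$ is at most the product of the weights of its paths. The sum over proper subsets is therefore at most the exponential of the total weight of all paths in $\Gamma$. There are at most $\ell$ paths of each length, which gives the first term. The subset $F=\Gamma$ contributes at most $2\ell y^\ell$. ∎

### C.2 Lower bounds

**Part (ii).** Put
$$\eta=1-d/D,\qquad a=D^{-1/2},\qquad b=d^{-1/2},\qquad\Delta=b-a.$$
Then $\Phi=\eta^{3/2}D/\sqrt d$ and $\Delta\ge b\eta/2$. Let $I$ be the interval with center $(a+b)/2$ and half-width $\Delta/5$.

*Training size.* On the complex disc with the same center and radius $2\Delta/5$, we have $|z|\le b-\Delta/10$. Hence $1-d|z|^2\ge\eta/20$ there. By Lemma C.1 and Cauchy's estimates, for $|g|\le1$ the degree-$k$ Taylor polynomial of $P^dg$ has error at most
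$$(20/\eta)^{1/4}\,2^{-k}\quad\text{on }I.\tag{4}$$

*Test size.* Every $\theta\in I$ satisfies $\theta\ge a+0.3\Delta$. Therefore $\theta\ge0.3b$ and $\theta^2D\ge1+0.3\eta$.

Take $\ell=\lceil35\eta^{-1}\log D\rceil$. Since $\eta d\ge1/2$, we have $\eta^2D\ge\Phi/2$. The hypothesis $\Phi\ge C\log D$ then gives $\ell\le\eta D/10$. In Lemma C.2 with $m=D$, it follows that $y\le1-\eta/7$ and $y^\ell\le D^{-5}$. The exponent in that lemma is at most
$$\frac{200\,\ell^2d}{\eta D^2}=200\Bigl(\frac{\ell\eta}\Phi\Bigr)^2.$$
Here $\ell\eta/\Phi\le36\log D/\Phi$, which is as small as we wish for large $C$. Consequently,
$$\operatorname{Var}(S_\ell/\theta^\ell)\le C_1(\ell\eta/\Phi)^2,$$
where $C_1,C_2,C_3$ denote absolute constants independent of $C$.

With probability at least $19/20$, Chebyshev's inequality gives $|S_\ell/\theta^\ell-1|\le C_2\ell\eta/\Phi\le1/2$. On this event, $\hat\theta=|S_\ell|^{1/\ell}$ has relative error $O(\eta/\Phi)$. Since $\theta\eta\le2\Delta$,
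$$|\hat\theta-\theta|\le C_3\Delta/\Phi.\tag{5}$$

Thus $M=\lfloor c\Phi\rfloor$ equally spaced points of $I$ can be decoded at size $D$. Apply Lemma A.2 with $k=M-2$. Since $1/\eta\le D$ and $\Phi\ge C\log D$, the error (4) is at most $\frac12e^{-c'\Phi}$. This proves (ii).

**Lower bounds in (iii).** For $D\ge2d$, part (ii) gives $\log n^\star\ge cD/\sqrt d$. This suffices when $D\le d^{3/2}$.

For larger $D$, apply Lemma C.2 with $\ell=3$ and $\theta\in[1/4,1/2]$. The relative variance is $O(D^{-2})$, so $M=\lfloor cD\rfloor$ equally spaced parameters can be decoded.

By (1), $P^dg$ is also the mean of a function of $\binom d2$ independent signs, bounded by one. Use Lemma B.1 with $K=2$ and $k=l=\lfloor(M-2)/3\rfloor$. It gives an approximation of degree at most $M-2$ with error at most $12e^{-l^2/d^2}$. If $M-2\ge\binom d2$, the approximation can be taken exact. Lemma A.2 now gives $\log n^\star\ge cD^2/d^2$, and $n^\star=\infty$ for $D\ge Cd^2$.

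**Remark C.3 (Sparse graphs).** Fix $\rho\in[1/d,1/2]$. For $0\le\theta\le d^{-1/2}$, join pairs with probability $\rho+\theta\sqrt{\rho(1-\rho)}\,\sigma_i\sigma_j$. Let $A_{ij}$ be the edge indicator minus $\rho$, divided by $\sqrt{\rho(1-\rho)}$. Lemma C.1 is unchanged, with the Erdős–Rényi law of density $\rho$ as reference.

Given $\sigma$, the variable $A_{ij}$ has mean $\theta\sigma_i\sigma_j$ and second moment $1+\kappa\sigma_i\sigma_j$ for some $\kappa\in[0,1]$. Distinct cycles intersect in a forest, on which the product of these second moments averages to one. Equal cycles gain a factor $1+\kappa^\ell\le2$. So Lemma C.2 holds with its last term doubled, and the proofs of (i) and (ii) go through.

### C.3 Upper bound

Let $d\le D\le cd^2$, and fix a small absolute constant $\varepsilon_0$. For each $|g|\le1$ at size $D$, we construct a function $h$ at size $d$ with
$$\sup_{\theta\in[0,1/2]}|P^dh-P^Dg|\le3\varepsilon_0,\qquad\log\|h\|_\infty\le C\Psi\log^{3/2}d.\tag{6}$$
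This gives $\Omega(\varepsilon)\le3\varepsilon_0+\varepsilon\exp(C\Psi\log^{3/2}d)$. Lemma A.1(b) then proves the upper bound.

The function $h$ first tests whether the communities are strong. If they are, it recovers them. Otherwise it uses subgraph products.

**Step 1: a polynomial target.** By (1) and Lemma B.1, some polynomial $p_0$ of degree $k_0=O(D)$ is within $\varepsilon_0$ of $P^Dg$ on $[-1,1]$. We next remove its linear and quadratic terms.

Let $L$ be the least odd integer with $L\ge4k_0/\varepsilon_0$, and put $w(\theta)=\sin(L\arcsin\theta)/(L\theta)$. This is an even polynomial with $w(0)=1$ and $|\theta w(\theta)|\le1/L$ on $[-1,1]$. Bernstein's inequality gives $|p_0(\theta)-p_0(0)|\le\pi k_0|\theta|$. Hence
$$p=p_0-(p_0-p_0(0))\,w$$
is within $2\varepsilon_0$ of $P^Dg$ and satisfies $p'(0)=p''(0)=0$. It is bounded by $2$ on $[-1,1]$. Its degree is at most an integer $k$ with $D\le k\le CD$.

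We have $|p(\cos(u+iv))|\le2e^{k|v|}$. For real $\theta$, also
$$|\cos(u+iv)-\theta|^2=(\cos u-\theta\cosh v)^2+(1-\theta^2)\sinh^2v.$$
It follows that $|p(\theta+z)|\le2e^{2k|z|}$ for $|\theta|\le1/2$ and $z\in\mathbb C$. Cauchy's estimates on a circle of radius $2r$ give, for $j\ge-1$,
$$\sum_{i>j}\frac{|p^{(i)}(\theta)|}{i!}\,r^i\le2^{1-j}e^{4kr}.\tag{7}$$

**Step 2: the test.** Let $s=\lfloor d/4\rfloor$, and choose disjoint node sets $W,U,V$ of sizes $2s,s,s$. Put
$$\delta=\sqrt{\frac{12\log d}s}+\frac{64k}{s^2}.$$
Then $d^{-1/2}\le\delta\le1$ and $\sqrt d\le k\delta\le C\Psi\sqrt{\log d}$. Moreover,
$$s\theta^2/2\ge3\log d+16k\theta/s\qquad\text{for }\theta\ge\delta.\tag{8}$$

Call the graph *strong* if, for some signs $\tau$, the average of $A_{ij}\tau_i\tau_j$ over pairs in $W$ exceeds $2\delta$. Let $\chi(\theta)$ be the probability of this event. There are at least $s^2$ such pairs. Hoeffding's inequality gives
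$$\begin{aligned}
\chi(\theta)&\le4^se^{-s^2\delta^2/2}\le(4/d^3)^se^{-16k\delta}&&(\theta\le\delta),\\
1-\chi(\theta)&\le e^{-s^2\theta^2/8}\le e^{-32k\theta}&&(\theta\ge4\delta).
\end{aligned}\tag{9}$$
The first line uses a union bound over $\tau$, and the second uses $\tau=\sigma$.

**Step 3: weak communities.** Let $j=\lceil25k\delta\rceil$. For small $c$ and large $d$, we have $j\le4\lfloor s/2\rfloor^2$.

For each $3\le i\le j$, fix a graph $H_i$ on $U\cup V$ with $i$ edges and all degrees even. Such a graph can be built from edge-disjoint four-cycles between $U$ and $V$, plus at most one cycle of length $3$, $5$ or $6$ inside $U$. By (1), $\prod_{e\in H_i}A_e$ has mean $\theta^i$. Define
$$h_0=p(0)+\sum_{i=3}^j\frac{p^{(i)}(0)}{i!}\prod_{e\in H_i}A_e.$$
Its mean is the degree-$j$ Taylor polynomial of $p$ at zero. Equations (7) and (9) give, for every $\theta\in[0,1/2]$,
$$(1-\chi(\theta))\,|\mathbb E_\theta h_0-p(\theta)|\le2^{1-j}e^{16k\delta}\le2e^{-k\delta}.\tag{10}$$
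Using (7) with $r=\delta$ also gives $\|h_0\|_\infty\le4\delta^{-j}e^{4k\delta}\le e^{Ck\delta\log d}$.

**Step 4: strong communities.** Let $\hat\tau$ maximize $\sum_{u\in U,v\in V}A_{uv}\tau_u\tau_v$ over signs $\tau$. Let $N=\binom s2$, and let $H$ be the symmetric multi-affine polynomial in $N$ variables with $H(t,\dots,t)=p(t)$.

Define $h_1$ by evaluating $H$ on the $N$ signs $A_{uu'}\hat\tau_u\hat\tau_{u'}$, for pairs inside $U$. On sign vectors, $H$ is the unbiased estimator of Lemma B.2. Since $k\le N/4$, that lemma gives $\|h_1\|_\infty\le Ce^{Ck^2/d^2}$.

For a sign vector $\tau$, let $a(\tau)\le s/2$ be its Hamming distance to the nearer of $\pm\sigma$ on $U$. Define $b(\tau)$ likewise on $V$.

Condition on $\sigma$ and the edges between $U$ and $V$, and write $a=a(\hat\tau)$. The arguments of $H$ are then independent. Exactly $R=a(s-a)$ of them have mean $-\theta$, and the rest have mean $\theta$. Expanding $H$ around $(\theta,\dots,\theta)$ shows that the conditional mean of $h_1$ is
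$$\sum_{i\ge0}\frac{p^{(i)}(\theta)}{i!}\,(-2\theta)^i\binom Ri\Big/\binom Ni.$$
This equals $p(\theta)$ if $a=0$. Otherwise $\binom Ri/\binom Ni\le(2a/s)^i$, so by (7) it differs from $p(\theta)$ by at most $2e^{16k\theta a/s}$.

For $\theta\le\delta$, this bias is at most $2e^{8k\delta}$. By (9), its product with $\chi(\theta)$ is at most $1/d$.

For $\theta\ge\delta$, consider a candidate $\tau$ with $t=\max\{a(\tau),b(\tau)\}\ge1$. At least $st$ pairs in $U\times V$ have $\tau_u\tau_v\ne\sigma_u\sigma_v$. The candidate can be a maximizer only if the sum of $\xi_{uv}$ over those pairs is nonpositive. This has probability at most $e^{-st\theta^2/2}$. There are at most $4d^{2t}$ such candidates. By (8),
$$|\mathbb E_\theta h_1-p(\theta)|\le\sum_{t\ge1}8d^{2t}e^{-st\theta^2/2+16k\theta t/s}\le8\sum_{t\ge1}d^{-t}\le\frac{16}d.$$

**Step 5: combination.** Let $h=h_1$ on strong graphs, and $h=h_0$ otherwise. Given $\theta$, the test on $W$ is independent of the graph on $U\cup V$. Therefore
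$$P^dh-p=\chi\,(\mathbb E_\theta h_1-p)+(1-\chi)(\mathbb E_\theta h_0-p).$$
By Step 4 and (10), this is at most $16/d+2e^{-\sqrt d}\le\varepsilon_0$ in absolute value. Together with the bounds on $\|h_0\|_\infty$ and $\|h_1\|_\infty$, this proves (6). ∎

## D Proofs of the Corollaries

**Corollary 4.3.** For sets, solve the inequalities of Theorem 4.1(iii) for $D$, using $n/q_d\ge\sqrt n$. Note that $(\log n)/K\ge(2\log q_d)/K$ is large when $d/K$ is large.

For graphs, Theorem 4.2(ii) excludes $D>2d$ when $n\le e^{c\sqrt d}$. For $D\le2d$, it forces $\Phi\le C\log n$. Since $\Phi\ge(D-d)^{3/2}/(\sqrt2\,d)$, the claim follows. ∎

**Corollary 4.4.** The parameter $\theta$ ranges over the interval $I$ of Appendix C.2, with $\eta=1/2$. By the variance bound leading to (5), a size-$D$ graph yields an estimate $\hat x\in[-1,1]$ with $\hat x-x\to0$ in probability as $d\to\infty$.

*Lower bounds.* Take $f=\pm\sqrt{B(k)}\,T_{k+1}$ with $k=\lceil\log_2(6n)\rceil$. Both targets obey the source condition and are orthogonal to all polynomials of degree at most $k$. By (4), their training laws are at total variation distance at most $3\cdot2^{-k}\le1/(2n)$.

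Their regression functions at size $D$ are negatives of each other. Each has squared norm tending to $B(k)/2$, because $\hat x$ is consistent. The two-point argument of Lemma A.1(c) gives $\mathfrak S_n(d)\ge cB(k)$.

*Upper bounds across sizes.* Write $\lambda=\lambda_0+\lambda_1x$, and let $\mathcal V$ be the span of $\lambda^3,\dots,\lambda^{2k+3}$. The function $\lambda^{-3}$ is within $C2^{-k}$ of its degree-$k$ Taylor polynomial in $x$. So the squared distance from $f$ to $\mathcal V$ is at most $C(B(k)+4^{-k})$.

A polynomial of degree $O(k)$ with unit $L^2$ norm on this fixed interval has coefficients at most $C^k$. This applies to each member of an orthonormal basis of $\mathcal V$.

At size $d$, the statistic $d^{i/2}S_i$ has conditional mean $\lambda^i$ for $i\ge3$. Its second moment, $d^i\,\mathbb E\,\theta^{|\Gamma\triangle\Gamma'|}$, increases with $\theta$. Lemma C.2 at $\theta=2/\sqrt d$ bounds it by $C4^i$ for large $d$. Averaging $Yd^{i/2}S_i$ over the sample thus estimates each basis coefficient of $f$ without bias and with variance at most $C^k/n$. The resulting polynomial satisfies
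$$\mathbb E\|\hat f-f\|_2^2\le C(B(k)+4^{-k})+C^k/n.$$

Predict with $\hat f(\hat x)$. Its excess risk is at most $\mathbb E(\hat f(\hat x)-f(x))^2$. For fixed $n$ and $k$, this differs from $\mathbb E\|\hat f-f\|_2^2$ by $o(1)$ as $d\to\infty$, uniformly in $f$. Taking $k=\lceil c\log n\rceil$ gives both upper bounds on $\mathfrak S_n(d)$.

*In-domain upper bound.* Estimate the first $k+1$ Chebyshev coefficients of $f$ from the sample averages of $YT_i(\hat x)$, and again predict at $\hat x$. The excess risk is at most $B(k)+Ck/n+o(1)$. Take $k=\lceil n^{1/(\tau+1)}\rceil$. ∎
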